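# The Partially Convexified Hamiltonian Inclusion for a Strong Local Minimum in a Nonconvex Problem with Endpoint Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Mayer problem for a differential inclusion whose right-hand side is measurable in time, Lipschitz in the state and integrably bounded, and has compact values which need not be convex. The endpoint constraints consist of finitely many Lipschitz inequalities and the requirement that a continuously differentiable function of the endpoints belong to a closed convex set. We prove that every strong local minimizer satisfies the Hamiltonian inclusion in the partially convexified form of Loewen and Rockafellar. No normality or qualification assumption is made. For this class of endpoint constraints, this answers the question of whether the condition requires convex velocity sets. The main step is a theorem on the approximation of sliding modes of a nonsmooth system under exact endpoint constraints. It follows from a more general fact, proved by a fixed point argument: in the adjoint inclusion, the Hamiltonian may be replaced by any Lipschitz minorant that supports the reference trajectory.

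**Keywords** Strong minimum · Differential inclusion · Hamiltonian inclusion · Sliding modes · Limiting subdifferential

**Mathematics Subject Classification** 49K21 · 49K15 · 49J52

## 1 Introduction

The theory of necessary optimality conditions for a differential inclusion $\dot x\in F(t,x)$ goes back to the 1970s and owes much to Clarke, Ioffe, Loewen, Mordukhovich, Rockafellar and Vinter; see [1,2] for its history. One of its central objects is the Hamiltonian

$$H(t,x,p)=\max\{\langle p,v\rangle:\ v\in F(t,x)\}.$$

For convex-valued $F$, Clarke proved that an optimal trajectory $\hat x$ has a costate $p$ such that

$$(-\dot p(t),\dot{\hat x}(t))\in \operatorname{co}\partial H(t,\hat x(t),p(t)). \tag{1}$$

Loewen and Rockafellar [3,4], again in the convex case, sharpened (1) to

$$-\dot p(t)\in\operatorname{co}\{q:\ (q,\dot{\hat x}(t))\in\partial H(t,\hat x(t),p(t))\}. \tag{2}$$

Here $\partial H$ is the limiting subdifferential in $(x,p)$. Condition (2) is called the partially convexified Hamiltonian inclusion. It uses only those subgradients that correspond to the optimal velocity.

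The Euler–Lagrange counterpart of (2) was freed from convexity in the 1990s [5–7]. The Hamiltonian conditions proved more difficult. Clarke [8] established (1) for strong local minimizers of nonconvex problems in 2005. Vinter [9] showed that both (1) and (2) can fail for a local minimizer in the $W^{1,1}$ norm, and he proved (2) under a normality assumption. Ioffe [10] extended these results to unbounded inclusions. To our knowledge, it has remained open whether (2) holds at every strong local minimizer of a nonconvex problem, even with smooth endpoint constraints. We prove that it does, for bounded Lipschitz inclusions and the endpoint constraints described in the abstract.

Our starting point is the paper of Osmolovskii [11], where second-order conditions for a strong minimum in a smooth problem are derived from an alternative. If the Lyusternik condition fails, the desired conditions hold for a trivial reason. If it holds, Dmitruk's theorem [12] approximates sliding modes by ordinary trajectories that satisfy the equality constraints exactly, so that conditions for a weaker type of minimum can be applied to the relaxed problem. The same scheme gives (2), provided one has an approximation theorem whose only hypothesis is the absence of abnormal multipliers satisfying (2).

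Such a theorem is the main difficulty. The relation between relaxation gaps and abnormality has been studied for inclusions in terms of (1) [13], and for parametrized systems in terms of the maximum principle, see e.g. [14,15]. A variational argument produces multipliers along ordinary trajectories converging to $\hat x$ uniformly. Their velocities converge only weakly, and the limit inclusion is convexified in both variables.

We therefore do not minimize anything. Instead we solve a boundary value problem for the relaxed system by Schauder's theorem, and the ordinary trajectories enter only through its boundary condition. The adjoint equation is chosen so that $\langle p,x\rangle$ increases, up to a small error, at a rate controlling both the distance from $\hat x$ and the defect in the maximum condition. This leaves much freedom: the adjoint inclusion can be generated by any Lipschitz minorant of $H$ that supports $\hat x$. A Moreau envelope of $H$ gives (2).

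Several ingredients are known. The combination of mollification and a fixed point theorem goes back to Warga [16], and the continuous relaxation lemma is essentially due to Fryszkowski and Rzeżuchowski [17]. Quadratic regularization is a standard tool for comparing Lagrangian and Hamiltonian conditions [4,6]. For minorants linear in $p$, our condition is the maximum principle of Kaśkosz and Łojasiewicz [18], extended to nonconvex inclusions by Zhu [19]. The new elements are minorants nonlinear in $p$ and the boundary value problem that handles them. Unlike [8,9], we do not treat an arbitrary closed endpoint set; see Sect. 4.

Section 2 describes the problem, recalls the convex case, and states the results, the main one being Theorem 2.2. Section 3 contains the proofs. Section 4 gives concluding remarks.

## 2 Necessary Conditions in the Main Problem

### 2.1 Statement of the Main Problem

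We write $W^{1,1}$ for the space of absolutely continuous functions $x:[0,1]\to\mathbb R^n$ with the norm $|x(0)|+\int_0^1|\dot x|\,dt$. The uniform norm is $\|\cdot\|_\infty$, and $\mathbb B$ is the closed Euclidean unit ball. We put $\xi_x=(x(0),x(1))$, and $\hat\xi=\xi_{\hat x}$ for a reference arc $\hat x$. The *main problem* is

$$\text{minimize}\quad \ell_0(\xi_x), \tag{3}$$

$$\ell_j(\xi_x)\le0,\quad j=1,\dots,r,\qquad K(\xi_x)\in D, \tag{4}$$

$$\dot x(t)\in F(t,x(t))\quad\text{a.e. in }[0,1]. \tag{5}$$

The following assumptions are made.

**(A1)** The sets $F(t,x)\subset\mathbb R^n$ are nonempty and compact, and $F(\cdot,x)$ is measurable. There is an integrable function $k\ge1$ such that, for a.a. $t$ and all $x,x'$,

$$F(t,x)\subset k(t)\mathbb B,\qquad F(t,x)\subset F(t,x')+k(t)|x-x'|\mathbb B .$$

**(A2)** The functions $\ell_0,\dots,\ell_r:\mathbb R^{2n}\to\mathbb R$ are locally Lipschitz, the map $K:\mathbb R^{2n}\to\mathbb R^s$ is continuously differentiable, and $D\subset\mathbb R^s$ is closed and convex.

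It is enough to have (A1) in a tube around the reference arc. Indeed, composing $F(t,\cdot)$ with the projection onto a ball centered at $\hat x(t)$ changes nothing near $\hat x$. The choice $D=\{0\}$ gives the usual equality constraints, and no rank condition is imposed on $K$.

### 2.2 Strong Minimum, Hamiltonian Inclusion and Normality

A solution $x\in W^{1,1}$ of (5) is a *trajectory*. A solution of $\dot x\in\operatorname{co}F(t,x)$ is a *relaxed trajectory*, or a sliding mode. A trajectory satisfying (4) is *admissible*. An admissible trajectory $\hat x$ is a *strong local minimizer* if it minimizes (3) among the admissible trajectories in some ball $\|x-\hat x\|_\infty\le\varepsilon$, $\varepsilon>0$. Using the norm of $W^{1,1}$ instead, we obtain the notion of a *$W^{1,1}$-local minimizer*.

For a locally Lipschitz function $g$, the limiting subdifferential $\partial g$ consists of the limits of Fréchet subgradients at nearby points. Clarke's generalized gradient is $\bar\partial g=\operatorname{co}\partial g$; it is also the convex hull of the limits of gradients. The limiting normal cone to a set $C$ is denoted by $N_C$. See [2,20] for these notions.

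Set

$$Q(t,x,v,p)=\operatorname{co}\{q:\ (q,v)\in\partial H(t,x,p)\}.$$

The function $H$ is convex in $p$ and $k(t)|p|$-Lipschitz in $x$. Hence $q\in Q(t,x,v,p)$ implies

$$|q|\le k(t)|p|,\qquad v\in\operatorname{co}F(t,x),\qquad \langle p,v\rangle=H(t,x,p). \tag{8}$$

By this bound and Carathéodory's theorem, the graph of $Q(t,\cdot,\cdot,\cdot)$ is closed.

Along a relaxed trajectory $x$, the partially convexified Hamiltonian inclusion reads

$$-\dot p(t)\in Q(t,x(t),\dot x(t),p(t))\quad\text{a.e.} \tag{9}$$

It is preserved when $p$ is multiplied by a positive number. By (8), it implies the *maximum condition*

$$\langle p(t),\dot x(t)\rangle=H(t,x(t),p(t))\quad\text{a.e.} \tag{10}$$

The function $p\equiv0$ always satisfies (9). Indeed, for $v\in\operatorname{co}F(t,x)$ we have $H(t,y,p)\ge\langle p,v\rangle-k(t)|p||y-x|$, so that $(0,v)\in\partial H(t,x,0)$.

**Definition 2.1** A relaxed trajectory $x$ with $K(\xi_x)\in D$ is *abnormal* if there exist $\beta\in N_D(K(\xi_x))$ with $|\beta|=1$ and $p\in W^{1,1}$ satisfying (9) and

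$$(p(0),-p(1))=K'(\xi_x)^{\top}\beta .$$

Otherwise it is *normal*.

### 2.3 Necessary Conditions in the Convex Case

The following result is known; see [3,4] and [2, Chap. 7].

**Theorem 2.1** *Let (A1) hold, let $\ell$ be locally Lipschitz, and let $C\subset\mathbb R^{2n}$ be closed. Suppose that $\hat x$ is a $W^{1,1}$-local minimizer of $\ell(\xi_x)$ among the relaxed trajectories with $\xi_x\in C$. Then there exist $\lambda\ge0$ and $p\in W^{1,1}$, not both zero, such that (9) holds along $\hat x$ and*

$$(p(0),-p(1))\in\lambda\,\partial\ell(\hat\xi)+N_C(\hat\xi).$$

This theorem cannot be applied directly to the main problem. In the presence of equality constraints, a strong local minimizer need not be a local minimizer among the relaxed trajectories.

### 2.4 Necessary Conditions for a Strong Local Minimum in the Main Problem

For an admissible $\hat x$, denote by $\Lambda$ the set of pairs $(\alpha,\beta)\in\mathbb R^{r+1}\times\mathbb R^s$ such that

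$$\alpha\ge0,\qquad \alpha_j\ell_j(\hat\xi)=0\ \ (j=1,\dots,r),\qquad \beta\in N_D(K(\hat\xi)),\qquad |\alpha|^2+|\beta|^2=1 .$$

**Theorem 2.2** *Let (A1) and (A2) hold, and let $\hat x$ be a strong local minimizer in the main problem. Then there exist $(\alpha,\beta)\in\Lambda$ and $p\in W^{1,1}$ such that the partially convexified Hamiltonian inclusion (9) and the maximum condition (10) hold along $\hat x$, and*

$$(p(0),-p(1))\in\sum_{j=0}^r\alpha_j\,\partial\ell_j(\hat\xi)+K'(\hat\xi)^{\top}\beta. \tag{11}$$

By the example in [9], the strong minimum cannot be replaced here by the $W^{1,1}$-local one. The proof rests on the following counterpart of Dmitruk's theorem for Lipschitz inclusions.

**Theorem 2.3** *Let (A1) and (A2) hold, and let $\hat x$ be a normal relaxed trajectory. Then for every $\varepsilon>0$ there is $\sigma>0$ with the following property. For each $b\in\mathbb R^s$ with $|b|<\sigma$, in particular for $b=0$, there is a trajectory $y$ such that*

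$$\|y-\hat x\|_\infty\le\varepsilon,\qquad K(\xi_y)+b\in D.$$

The same method yields a whole family of adjoint inclusions.

**Definition 2.2** Let $\hat x$ be a relaxed trajectory. A function $G(t,x,p)$, measurable in $t$ and continuous in $(x,p)$, is a *supporting minorant along $\hat x$* if there is an integrable $k_G$ such that, for a.a. $t$ and all $x,x',p$,

$$G(t,x,p)\le H(t,x,p),\qquad G(t,\hat x(t),p)\ge\langle p,\dot{\hat x}(t)\rangle, \tag{12}$$

$$|G(t,x,p)-G(t,x',p)|\le k_G(t)(1+|p|)|x-x'|. \tag{13}$$

We denote by $\bar\partial_xG(t,x,p)$ the convex hull of all limits of $\nabla_xG(t,x_i,p_i)$, where $(x_i,p_i)\to(x,p)$ and these gradients exist. This set is nonempty and compact. The adjoint inclusion generated by $G$ is

$$-\dot p(t)\in\bar\partial_xG(t,\hat x(t),p(t))\quad\text{a.e.} \tag{14}$$

**Theorem 2.4** *Let (A1) and (A2) hold, except that $K$ need only be locally Lipschitz. Let $\hat x$ be a strong local minimizer in the main problem. Then, for every supporting minorant $G$ along $\hat x$, there exist $(\alpha,\beta)\in\Lambda$ and $p\in W^{1,1}$ such that (14) and (10) hold along $\hat x$, and*

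$$(p(0),-p(1))\in\bar\partial\Big(\sum_{j=0}^r\alpha_j\ell_j+\langle\beta,K\rangle\Big)(\hat\xi).$$

The multipliers may depend on $G$. If $f(t,x)\in\operatorname{co}F(t,x)$ is a selection which is measurable in $t$, Lipschitz in $x$ with an integrable constant, and generates $\hat x$, then $G=\langle p,f\rangle$ gives the adjoint inclusion of [18,19]. The minorant that gives (9) is constructed in Lemma 3.3.

The next example shows that Theorem 2.2 is not a consequence of (1) and the Euler–Lagrange inclusion of [5–7].

**Example 2.1** Let $n=3$, and let $\psi(x)$ be the projection of $x_3$ onto $[-|x_1|,|x_1|]$. Put

$$F(x)=\{(u,\ x_3+2u|x_3|+w|x_1|,\ 0):\ u,w=\pm1\}\cup\{(0,\ x_3-\psi(x),\ 0)\}.$$

We minimize $x_1(1)$ subject to $x_1(0)=x_2(0)=x_2(1)=0$, and test $\hat x\equiv0$. The last point of $F(x)$ lies in the convex hull of the others, so

$$H(x,p)=\big|p_1+2p_2|x_3|\big|+p_2x_3+|p_2||x_1|.$$

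The function $p\equiv(0,1,0)$ satisfies (10) and, with $\alpha_0=0$, the transversality condition.

* It satisfies the Euler–Lagrange inclusion. Near $(0,0)$ the graph of $F$ is the graph of a map that vanishes on the open cone $|x_3|<|x_1|$, so $(0,p)$ is a limiting normal to it.
* It satisfies (1). The limits of the gradients of $H$ at $(0,p)$ are $(w,0,1+2u\tau;\,u,0,0)$ with $u,w,\tau=\pm1$, and their convex hull contains zero.

Now let $(q,v)$ be a Fréchet subgradient of $H$ at any point $(x,p)$, with $|v_1|<1$. Then the first term of $H$ vanishes at this point. Varying $x_3$, and adjusting $p_1$ so that this term remains zero, we get $|q_3-p_2|\le2|v_1||p_2|$. Hence (9) implies $\dot p_2=0$ and $\dot p_3=-p_2$. Since $p_3(0)=p_3(1)=0$, we have $p_2=0$, while (10) gives $p_1=0$. Thus all multipliers vanish, and Theorem 2.2 rejects $\hat x$.

## 3 Proof of the Main Result

### 3.1 An Alternative

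Theorems 2.3 and 2.4 will follow from one statement.

**Theorem 3.1** *Let (A1) hold, let $\hat x$ be a relaxed trajectory, and let $G$ be a supporting minorant along $\hat x$. Let $\Phi:\mathbb R^{2n}\to\mathbb R^d$ be locally Lipschitz, and let $E\subset\mathbb R^d$ be a closed convex set containing $\Phi(\hat\xi)$. Then at least one of the following assertions is true.*

*(a) There exist $\beta\in N_E(\Phi(\hat\xi))$ with $|\beta|=1$ and $p\in W^{1,1}$ such that (14) and (10) hold along $\hat x$, and*

$$(p(0),-p(1))\in\bar\partial\langle\beta,\Phi\rangle(\hat\xi).$$

*(b) For every $\varepsilon>0$ there is $\sigma>0$ such that, whenever $|b|<\sigma$, some trajectory $y$ satisfies $\|y-\hat x\|_\infty\le\varepsilon$ and $\Phi(\xi_y)+b\in E$.*

We shall pass to the limit in differential inclusions by means of the following standard fact.

**Lemma 3.1** *Let $p_i\in W^{1,1}$ converge uniformly to $p$, and let $|\dot p_i|$ be bounded by one integrable function. Suppose that, for a.a. $t$, all cluster points of $\dot p_i(t)$ lie in a closed convex set $Z(t)$. Then $p\in W^{1,1}$ and $\dot p(t)\in Z(t)$ a.e.*

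*Proof* By the Dunford–Pettis theorem, $p\in W^{1,1}$ and $\dot p_i\to\dot p$ weakly in $L^1$. By Mazur's lemma, convex combinations of the tails of $(\dot p_i)$ converge to $\dot p$ a.e. Since $\operatorname{dist}(\dot p_i(t),Z(t))\to0$ and $Z(t)$ is convex, the assertion follows. □

### 3.2 Sliding Modes

The Filippov–Ważewski theorem [2, Chap. 2] states that, under (A1), every relaxed trajectory is a uniform limit of trajectories. We need the approximation to depend continuously on the relaxed trajectory in the uniform norm. This is a version of the theorem in [17], and we include a proof.

**Lemma 3.2** *Let $S$ be a set of relaxed trajectories which is compact in the uniform norm, and let $\eta>0$. There is a continuous map $\mathcal R:S\to W^{1,1}$ such that, for every $x\in S$, the arc $\mathcal Rx$ is a trajectory, $(\mathcal Rx)(0)=x(0)$, and $\|\mathcal Rx-x\|_\infty\le\eta$.*

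*Proof* We first describe a mixing operation. Let $\{\pi_j\}$ be a finite continuous partition of unity on $S$, and let $N$ be a positive integer. Denote by $\chi_j^x$ the indicator function of the set of those $t$ for which the fractional part of $Nt$ lies in

$$\Big[\sum_{l<j}\pi_l(x),\ \sum_{l\le j}\pi_l(x)\Big).$$

Then $\sum_j\chi_j^x=1$, and $\chi_j^x=0$ if $\pi_j(x)=0$. For $g\in L^1$, the map $x\mapsto\chi_j^xg$ is continuous into $L^1$, and

$$\sup_{x\in S,\ t\in[0,1]}\Big|\int_0^t(\chi_j^x-\pi_j(x))\,g\,d\tau\Big|\to0\quad\text{as }N\to\infty. \tag{15}$$

This is clear for the indicator function of an interval. By density it holds for all $g$, uniformly on compact subsets of $L^1$.

Put

$$\rho(t)=\exp\Big(-4\int_0^tk\,d\tau\Big),\qquad \|w\|_\rho=\int_0^1\rho|w|\,dt,\qquad I_xw(t)=x(0)+\int_0^tw\,d\tau .$$

By Fubini's theorem,

$$\int_0^1\rho k\,|I_xw-I_xw'|\,dt\le\tfrac14\|w-w'\|_\rho. \tag{16}$$

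Define the defect

$$e(x,w)=\int_0^1\rho(t)\operatorname{dist}\big(w(t),F(t,I_xw(t))\big)\,dt .$$

Fix $\gamma>0$. By the Filippov–Ważewski theorem, $S$ is covered by finitely many open uniform balls of radius $\gamma$ centered at trajectories $z_j$. Take a subordinate partition of unity and set $w_0(x)=\sum_j\chi_j^x\dot z_j$. For large $N$, (15) gives

$$\|I_xw_0(x)-x\|_\infty\le3\gamma\qquad\text{for all }x\in S .$$

Where $\chi_j^x=1$, we have $|z_j-I_xw_0(x)|\le4\gamma$. Therefore $e(x,w_0(x))\le4\gamma\int_0^1\rho k\,dt<\gamma$.

Next suppose that $w:S\to L^1$ is continuous and $e(x,w(x))<\theta$ on $S$. For $x_0\in S$, choose a measurable selection $u(t)\in F(t,I_{x_0}w(x_0)(t))$ nearest to $w(x_0)(t)$. The inequalities

$$\|u-w(x)\|_\rho<\theta,\qquad \int_0^1\rho\operatorname{dist}\big(u,F(t,I_xw(x))\big)\,dt<\theta/4 \tag{17}$$

hold for $x$ in a neighborhood of $x_0$. Take a finite cover of $S$ by such neighborhoods, the corresponding functions $u_j$, and a subordinate partition of unity. Set $w'(x)=\sum_j\chi_j^xu_j$.

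The integrands in (17), with $u=u_j$, range over compact subsets of $L^1$ as $x$ ranges over $S$. Hence (15) and the compactness of $S$ show that, for large $N$, both inequalities (17) hold on all of $S$ with $w'(x)$ in place of $u$. By (16), $e(x,w'(x))<\theta/2$.

Starting from $w_0$ and iterating, we obtain a continuous map $w_\infty:S\to L^1$ with

$$e(x,w_\infty(x))=0,\qquad \|w_\infty(x)-w_0(x)\|_\rho\le2\gamma .$$

The arc $\mathcal Rx=I_xw_\infty(x)$ is a trajectory, and $\|\mathcal Rx-x\|_\infty\le3\gamma+2\gamma/\rho(1)$. It remains to take $\gamma$ small. □

### 3.3 Proof of Theorem 3.1

We replace $F$, $G$, $\Phi$, $E$ by

$$F(t,\hat x(t)+x)-\dot{\hat x}(t),\quad G(t,\hat x(t)+x,p)-\langle p,\dot{\hat x}(t)\rangle,\quad \Phi(\hat\xi+\xi)-\Phi(\hat\xi),\quad E-\Phi(\hat\xi),$$

and enlarge $k$. Thus we may assume that $\hat x\equiv0$, $\Phi(0)=0\in E$ and $k_G=k$. In particular,

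$$H(t,0,p)\ge G(t,0,p)\ge0 .$$

Both (a) and (b) are local. So we may also assume, after composing $\Phi$ with the projection onto a ball, that $\Phi$ is Lipschitz on $\mathbb R^{2n}$ with a constant $L$.

Suppose that (b) is false. Then there are $\varepsilon>0$ and $b_i\to0$ such that

$$\Phi(\xi_y)+b_i\notin E\quad\text{for every trajectory }y\text{ with }\|y\|_\infty\le\varepsilon. \tag{18}$$

Discarding finitely many terms, choose $\delta_i\in(0,1)$ with $\delta_i\to0$ and $\eta_i:=\delta_i^2\ge|b_i|$. Until Sect. 3.3.3, the index $i$ is fixed and omitted.

#### 3.3.1 Auxiliary Boundary Value Problem

For a map $g$ with Lipschitz constant $c$, let $g^\eta$ be its convolution with a smooth probability density supported in $\eta\mathbb B$. Put

$$Ag(x)=\int_0^1(g^\eta)'(\tau x)\,d\tau .$$

Then $Ag$ is continuous, and $Ag(x)\,x=g^\eta(x)-g^\eta(0)$. Consequently,

$$|Ag(x)|\le c,\qquad |Ag(x)\,x-g(x)+g(0)|\le2c\eta, \tag{19}$$

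$$Ag(x)\in\overline{\operatorname{co}}\,\{g'(y):\ |y|\le|x|+\eta,\ g'(y)\text{ exists}\}. \tag{20}$$

We apply this operation to $\Phi$ and to $G(t,\cdot,p)$. Write

$$A\Phi(\xi)^{\top}\beta=(\mu_0(\xi,\beta),\mu_1(\xi,\beta))\in\mathbb R^n\times\mathbb R^n .$$

With $c=c(t,p)=k(t)(1+|p|)$, define

$$q(t,x,p)=(1-\delta)\,AG(t,x,p)-\delta c\,\frac{x}{\max\{|x|,\eta\}}. \tag{21}$$

Let $v(t,x,p)$ be the projection of $k(t)p/\eta$ onto $\operatorname{co}F(t,x)$. The functions $q$ and $v$ are measurable in $t$ and continuous in $(x,p)$. They satisfy $|q|\le c$ and $|v|\le k$.

Set

$$m(t)=(1+L)\exp\int_t^1k\,d\tau,\qquad R=m(0)+L,$$

$$X=\{x\in W^{1,1}:\ |x(0)|\le R,\ |\dot x|\le k\},\qquad P=\{p\in W^{1,1}:\ 1+|p|\le m,\ |\dot p|\le km\}.$$

The sets $X$ and $P$ do not depend on $i$. They are convex and compact in the uniform norm. By Lemma 3.1, the set $S$ of relaxed trajectories in $X$ is compact as well. Let $\mathcal R$ be the map given by Lemma 3.2 for $S$ and $\eta$.

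Denote by $\Pi$ the projection onto $E$. For $x\in S$, put

$$z(x)=\Phi(\xi_{\mathcal Rx})+b,\qquad \nu(x)=z(x)-\Pi z(x).$$

By (18) and compactness, there is $\kappa>0$ such that $|\nu(x)|\ge\kappa$ whenever $x\in S$ and $\|\mathcal Rx\|_\infty\le\varepsilon$. Define

$$B(x)=\frac{\nu(x)}{\max\{|\nu(x)|,\kappa\}},\qquad x\in S .$$

Then $B(x)\in N_E(\Pi z(x))$. Since $0\in E$, we have $\langle B(x),\Pi z(x)\rangle\ge0$, and therefore

$$\langle B(x),z(x)\rangle\ge0,\qquad x\in S. \tag{22}$$

By Tietze's theorem, extend $B$ to a continuous map from $X$ to the unit ball $\mathbb B\subset\mathbb R^d$.

Consider the boundary value problem

$$\dot x=v(t,x,p),\qquad -\dot p=q(t,x,p), \tag{23}$$

$$p(0)=\mu_0(\xi_x,\beta)+x(0),\qquad -p(1)=\mu_1(\xi_x,\beta),\qquad \beta=B(x). \tag{24}$$

Its solutions in $X\times P\times\mathbb B$ are the fixed points of the map $(x,p,\beta)\mapsto(\tilde x,\tilde p,B(x))$, where

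$$\tilde x(t)=p(0)-\mu_0(\xi_x,\beta)+\int_0^tv(\tau,x,p)\,d\tau,\qquad \tilde p(t)=-\mu_1(\xi_x,\beta)+\int_t^1q(\tau,x,p)\,d\tau .$$

This map is continuous by dominated convergence. It sends $X\times P\times\mathbb B$ into itself, because $|\mu_0|,|\mu_1|\le L$ and

$$1+|\tilde p(t)|\le1+L+\int_t^1km\,d\tau=m(t).$$

By Schauder's theorem, (23), (24) has a solution $(x,p,\beta)\in X\times P\times\mathbb B$. The first equation in (23) shows that $x\in S$.

#### 3.3.2 Basic Estimate

The vector $v(t,x,p)$ maximizes $\langle p,w\rangle-\eta|w|^2/(2k)$ over $w\in\operatorname{co}F(t,x)\subset k\mathbb B$. Hence

$$\langle p,v\rangle\ge H(t,x,p)-\eta k .$$

By (19) and (12),

$$\langle AG,x\rangle\le G(t,x,p)-G(t,0,p)+2\eta c\le H(t,x,p)+2\eta c .$$

Since $|x|^2/\max\{|x|,\eta\}\ge|x|-\eta$, definition (21) gives

$$\langle q,x\rangle\le(1-\delta)H(t,x,p)-\delta c|x|+3\eta c .$$

Also $H(t,x,p)\ge H(t,0,p)-k|p||x|$. Therefore, along the solution of (23),

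$$\frac{d}{dt}\langle p,x\rangle=\langle p,v\rangle-\langle q,x\rangle\ge\delta\big(H(t,0,p)+k|x|\big)-4\eta km. \tag{25}$$

On the other hand, (24) gives

$$\langle p(1),x(1)\rangle-\langle p(0),x(0)\rangle=-\langle\beta,A\Phi(\xi_x)\xi_x\rangle-|x(0)|^2 .$$

We have $|\xi_{\mathcal Rx}-\xi_x|\le\eta$ and $|b|\le\eta$. Together with (19), this yields

$$|A\Phi(\xi_x)\xi_x-z(x)|\le(3L+1)\eta .$$

By (22), it follows that

$$\langle p(1),x(1)\rangle-\langle p(0),x(0)\rangle\le(3L+1)\eta. \tag{26}$$

Integrating (25), using (26), and recalling that $\eta=\delta^2$, we arrive at

$$\int_0^1\big(H(t,0,p(t))+k(t)|x(t)|\big)\,dt\le C_0\,\delta,\qquad C_0=3L+1+4\int_0^1km\,dt. \tag{27}$$

The constant $C_0$ does not depend on $i$, and both terms of the integrand are nonnegative.

#### 3.3.3 Passage to the Limit

We restore the index $i$. Passing to a subsequence, assume that $(x_i,p_i,\beta_i)$ converges in the compact set $X\times P\times\mathbb B$. By (27), the limit has the form $(0,p,\beta)$, and $H(t,0,p(t))=0$ a.e. This is the maximum condition (10).

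Since $\|\mathcal R_ix_i\|_\infty\le\|x_i\|_\infty+\eta_i\to0$, the choice of $\kappa_i$ gives $|\beta_i|=1$ for large $i$. Moreover, $\beta_i\in N_E(\Pi z_i(x_i))$ and $z_i(x_i)\to0$. Thus $|\beta|=1$ and $\beta\in N_E(0)$.

By (24) and (19),

$$(p_i(0),-p_i(1))-A_i\Phi(\xi_{x_i})^{\top}\beta\to0 .$$

Applying (20) to the function $\langle\beta,\Phi\rangle$, we obtain $(p(0),-p(1))\in\bar\partial\langle\beta,\Phi\rangle(0)$.

Finally, fix $t$ outside a null set, and let $\gamma>0$. By the definition of $\bar\partial_xG$ and by (13), all gradients $\nabla_xG(t,y,p')$ with $(y,p')$ sufficiently close to $(0,p(t))$ lie in the closed convex set $\bar\partial_xG(t,0,p(t))+\gamma\mathbb B$. By (20), so does $A_iG(t,x_i(t),p_i(t))$ for large $i$. By (21), this vector differs from $-\dot p_i(t)$ by at most $2\delta_ik(t)m(t)$. Hence all cluster points of $-\dot p_i(t)$ belong to $\bar\partial_xG(t,0,p(t))$, and Lemma 3.1 gives (14).

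Thus (a) holds, and Theorem 3.1 is proved. □

### 3.4 Proofs of Theorems 2.4 and 2.3

*Proof of Theorem 2.4* Apply Theorem 3.1 with

$$\Phi=(\ell_0,\dots,\ell_r,K),\qquad E=(-\infty,\ell_0(\hat\xi)]\times(-\infty,0]^r\times D .$$

Assertion (b), with $b=(\tau,0,\dots,0)$ and small $\tau>0$, would produce admissible trajectories of smaller cost arbitrarily close to $\hat x$. Hence (a) holds. The unit vectors of $N_E(\Phi(\hat\xi))$ are exactly the elements of $\Lambda$. □

We now construct the minorant that leads to (9).

**Lemma 3.3** *Let $\hat x$ be a relaxed trajectory. The function*

$$G(t,x,p)=\max_{v\in\operatorname{co}F(t,x)}\Big\{\langle p,v\rangle-\frac{|v-\dot{\hat x}(t)|^2}{2k(t)}\Big\} \tag{28}$$

*is a supporting minorant along $\hat x$. For a.a. $t$ and every $p$ with $\langle p,\dot{\hat x}(t)\rangle=H(t,\hat x(t),p)$,*

$$\bar\partial_xG(t,\hat x(t),p)\subset Q(t,\hat x(t),\dot{\hat x}(t),p). \tag{29}$$

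*Proof* The function $G$ is measurable in $t$ and continuous in $(x,p)$, and (12) is evident. The expression in braces is $(|p|+2)$-Lipschitz in $v$ on $k(t)\mathbb B$. Hence (13) holds with $k_G=2k$.

Fix $t$, omit it from the notation, and put $\hat v=\dot{\hat x}(t)$. The maximum in (28) is attained at a unique point $v(x,p)$, which depends continuously on $(x,p)$. For all vectors $w,p,p'$,

$$\langle p'-p,w-\hat v\rangle+\frac{|w-\hat v|^2}{2k}\ge-\frac k2|p'-p|^2 .$$

Taking $w=v(y,p)$ and using $H(y,p')\ge\langle p',w\rangle$, we get

$$H(y,p')\ge G(y,p)+\langle p'-p,\hat v\rangle-\frac k2|p'-p|^2\qquad\text{for all }y,\ p'. \tag{30}$$

Suppose that $q=\nabla_xG(x,p)$ exists. Put

$$v=v(x,p),\qquad \tilde p=p-(v-\hat v)/k .$$

Since $v$ is a maximizer over the convex set $\operatorname{co}F(x)$, the vector $\tilde p$ is normal to this set at $v$. That is, $H(x,\tilde p)=\langle\tilde p,v\rangle$. Substitution shows that (30) is an equality at $(y,p')=(x,\tilde p)$. At this point the right-hand side of (30) is differentiable in $(y,p')$, with gradient $(q,v)$. Therefore

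$$(q,v)\in\partial H(x,\tilde p). \tag{31}$$

Now let $\langle p,\hat v\rangle=H(\hat x(t),p)$. Then $v(\hat x(t),p)=\hat v$. If $(x_i,p_i)\to(\hat x(t),p)$ and $\nabla_xG(x_i,p_i)\to q$, the corresponding vectors satisfy $v_i\to\hat v$ and $\tilde p_i\to p$. Passing to the limit in (31), we obtain $(q,\hat v)\in\partial H(\hat x(t),p)$. Taking convex hulls gives (29). □

*Proof of Theorem 2.3* Apply Theorem 3.1 with $\Phi=K$, $E=D$ and the minorant (28). In case (a), the maximum condition and (29) turn (14) into (9). Moreover, $\bar\partial\langle\beta,K\rangle(\hat\xi)=\{K'(\hat\xi)^{\top}\beta\}$. So $\hat x$ would be abnormal. Hence (b) holds. □

When the functions $\ell_j$ are continuously differentiable, Theorem 2.4 and Lemma 3.3 already give Theorem 2.2. The remaining argument is needed to obtain limiting subdifferentials in (11). It follows the scheme of [11].

### 3.5 Proof of Theorem 2.2

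**Lemma 3.4** *If $\hat x$ is a normal relaxed trajectory, then every relaxed trajectory $x$ with $K(\xi_x)\in D$ that is sufficiently close to $\hat x$ in $W^{1,1}$ is normal.*

*Proof* Otherwise there are abnormal relaxed trajectories $x_i\to\hat x$ in $W^{1,1}$, with multipliers $(\beta_i,p_i)$. The values $p_i(0)$ are bounded, and $|\dot p_i|\le k|p_i|$ by (8). By Gronwall's inequality and the Arzelà–Ascoli theorem, we may assume that $p_i\to p$ uniformly. We may also assume that $\beta_i\to\beta$ and $\dot x_i\to\dot{\hat x}$ a.e.

The graph of $Q(t,\cdot,\cdot,\cdot)$ is closed, so Lemma 3.1 gives (9) along $\hat x$. The other conditions of Definition 2.1 also pass to the limit. Hence $\hat x$ is abnormal, a contradiction. □

Let $\hat x$ be a strong local minimizer. If it is abnormal, the theorem holds with $\alpha=0$. Suppose that it is normal, and set

$$\ell(\xi)=\max\{\ell_0(\xi)-\ell_0(\hat\xi),\ \ell_1(\xi),\dots,\ell_r(\xi)\},\qquad C=K^{-1}(D).$$

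Then $\ell(\hat\xi)=0$.

We claim that $\hat x$ is a $W^{1,1}$-local minimizer of $\ell(\xi_x)$ among the relaxed trajectories with $\xi_x\in C$. If not, there are relaxed trajectories $x$, arbitrarily close to $\hat x$ in $W^{1,1}$, with $\xi_x\in C$ and $\ell(\xi_x)<0$. By Lemma 3.4 we may take them normal. By Theorem 2.3, each such $x$ is a uniform limit of trajectories $y$ with $\xi_y\in C$. For $y$ close to $x$ we have $\ell(\xi_y)<0$, so $y$ is admissible and has smaller cost than $\hat x$. This contradicts the strong minimality of $\hat x$, and the claim follows.

Since $p\equiv0$ satisfies (9), normality implies that $K'(\hat\xi)^{\top}\beta\ne0$ for every nonzero $\beta\in N_D(K(\hat\xi))$. By [20, Theorem 6.14],

$$N_C(\hat\xi)=K'(\hat\xi)^{\top}N_D(K(\hat\xi)).$$

Theorem 2.1 now gives $\lambda\ge0$, $\beta\in N_D(K(\hat\xi))$ and a solution $p$ of (9) along $\hat x$ such that $(\lambda,p)\ne0$ and

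$$(p(0),-p(1))\in\lambda\,\partial\ell(\hat\xi)+K'(\hat\xi)^{\top}\beta .$$

If $\lambda=0$ and $\beta=0$, then $p(0)=0$, and $p\equiv0$ by (8). Hence $(\lambda,\beta)\ne0$.

By the maximum rule for limiting subdifferentials [2, Chap. 5], every element of $\lambda\,\partial\ell(\hat\xi)$ belongs to $\sum_j\alpha_j\partial\ell_j(\hat\xi)$ for some $\alpha\ge0$ with $\sum_j\alpha_j=\lambda$ and $\alpha_j\ell_j(\hat\xi)=0$ for $j\ge1$. After multiplying $(\alpha,\beta,p)$ by a positive number, we have $(\alpha,\beta)\in\Lambda$ and (11). The maximum condition (10) follows from (9). This proves Theorem 2.2. □

## 4 Conclusions

We have shown that, for bounded Lipschitz differential inclusions with the endpoint constraints (4), the partially convexified Hamiltonian inclusion is necessary for a strong local minimum without convexity or normality. The proof reduces the nonconvex problem to the convex one by an approximation theorem for sliding modes. That theorem is obtained from a boundary value problem in which the adjoint equation is built from a supporting minorant of the Hamiltonian. Each such minorant gives its own necessary condition.

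The constraints (4) include fixed endpoints, smooth equalities and inequalities, convex sets, and epigraphs of Lipschitz functions. They do not include an arbitrary closed endpoint set with transversality expressed by its limiting normal cone. Our proof uses the continuity of the projection onto a convex set. Bressan's example [21] indicates that a purely topological argument cannot handle general closed sets, even with Clarke's normal cone. Does (2) remain necessary for a strong local minimum when the endpoints are constrained to an arbitrary closed set? We leave this question open.
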